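# A Sector Theorem and a Shifted Doubling Algorithm for Quadratic Matrix Equations with M-matrices under Eisenfeld's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $AX^2+BX+C=0$ under the sign conditions of Yu and Dong: $A$ is nonnegative and nonsingular, $B$ and $C$ are nonsingular M-matrices, and $B^{-1}C\ge0$. We assume Eisenfeld's condition, with equality allowed, and scale the equation so that $\|B^{-1}A\|_2,\|B^{-1}C\|_2\le1/2$. We prove that the eigenvalues of the minimal solvent then lie in a fixed sector with vertex $-1$, whatever the order of the matrices. As a consequence, a doubling algorithm with Möbius shifts reaches error $\varepsilon\le1/8$ in at most $2\log_2\ln(1/\varepsilon)+13$ steps in exact arithmetic. The algorithm of Yu and Dong needs $\log_2(1/\varepsilon)$ steps in the worst case. Among algorithms built from matrix operations, and in the worst case over all orders, the doubly logarithmic cost is optimal up to a constant factor. The optimal cost becomes logarithmic if any one of the four sign conditions is omitted.

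**Key words.** quadratic matrix equation, minimal solvent, M-matrix, doubling algorithm, Stolz angle

**AMS Subject Classification.** 15A24; 65F45; 15B48

## 1. Introduction

Let $A,B,C$ be real nonsingular $n\times n$ matrices. Yu and Dong [18] studied the quadratic matrix equation (QME)

$$AX^2+BX+C=0\tag{1.1}$$

under four sign conditions:

- (H1) $A\ge0$;
- (H2) $B$ is an M-matrix;
- (H3) $C$ is an M-matrix;
- (H4) $B^{-1}C\ge0$.

These hold for a damped mass-spring chain in which $A$ is the diagonal matrix of masses and $B,C$ are positive multiples of $\mathrm{tridiag}(-1,3,-1)$.

A solution of (1.1) is called a solvent. It is minimal (dominant) if its eigenvalues are the $n$ smallest (largest) roots of $\det(\lambda^2A+\lambda B+C)$ in modulus, strictly separated from the others. Put

$$U=B^{-1}A,\qquad V=B^{-1}C,$$

and let $\|\cdot\|$ be the spectral norm. Eisenfeld's condition [6] for the existence of solvents is $4\|U\|\|V\|<1$. We also allow equality. Replacing $A,C,X$ by $\sigma A,C/\sigma,X/\sigma$ with $\sigma^2=\|V\|/\|U\|$ keeps the sign conditions and makes the two norms equal. We therefore assume throughout that

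$$\|U\|\le t,\qquad\|V\|\le t,\qquad t=\frac{\rho}{1+\rho^2},\qquad0<\rho\le1.\tag{1.2}$$

All eigenvalue and error bounds refer to this scaling. We write $\mathcal M_\rho$ for the class of equations, of all orders, satisfying (H1)–(H4) and (1.2). The largest class is $\mathcal M_1$.

The M-matrix structure-preserving doubling (MSD) algorithm of [18] converges quadratically for $\rho<1$. The quadratic phase starts later as $\rho\to1$, and for $\rho=1$ the error may only halve at each step. Later work treated other M-matrix conditions [3, 19] and established linear convergence of doubling in critical cases [4]. Shift techniques remove eigenvalues that lie on the unit circle [9, 12], but give no uniform bound when many eigenvalues cluster near it. For real spectra much faster methods are known, based on Zolotarev's rational functions [7, 14, 17]. Equations in $\mathcal M_1$, however, may be nonnormal and have nonreal eigenvalues.

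The analysis in [18] uses (H1)–(H4) only through $U\ge0$ and $V\ge0$, so (H3) plays no part in it. Its authors also suspect that (H4) is unnecessary for convergence, and indeed MSD converges with no sign condition at all (Lemma 5.1). This raises the question of the present paper: *do the sign conditions make the equation any easier to solve?*

We show that together they make it exponentially easier. They confine the eigenvalues of the minimal solvent to the region $|1+\lambda|\le10(1-|\lambda|)$, and they give a resolvent bound outside it that is independent of $n$ (Theorem 2.4). Shift parameters designed for real spectra then work on all of $\mathcal M_1$ and give error $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps (Corollary 4.2). The parameters and the doubling map are classical. What is new, to our knowledge, is the sector theorem and the uniform bound that follows from it. We also show, in a model that counts matrix operations, that this bound is optimal and that each of (H1)–(H4) is needed for it.

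Inequalities between matrices or vectors are entrywise. A Z-matrix has nonpositive off-diagonal entries. A nonsingular M-matrix has the form $sI-N$, with $N\ge0$ and $s$ larger than the spectral radius of $N$. We use the following facts from [1].

**Lemma 1.1.** *A nonsingular M-matrix has a nonnegative inverse, and its principal submatrices are nonsingular M-matrices.*

Section 2 proves the sector theorem. Section 3 describes the algorithm and Section 4 proves its convergence. Section 5 gives the lower bounds, Section 6 two examples, and Section 7 some closing remarks.

## 2. A sector containing the eigenvalues of the minimal solvent

With $Y=-X$, equation (1.1) becomes

$$Y=V+UY^2.\tag{2.1}$$

We first record the standard series solution. It needs only (1.2), and $U,V$ may be singular.

**Lemma 2.1.** *Let $Y_0=V$ and $Y_{j+1}=U\sum_{i=0}^jY_iY_{j-i}$. Then $Y=\sum_jY_j$ solves (2.1), satisfies $\|Y\|\le\rho$, and depends continuously on $U,V$. Any solution of norm less than one equals $Y$. If $\rho<1$, then $X=-Y$ is the minimal solvent.*

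**Proof.** By induction $\|Y_j\|\le c_jt^{2j+1}$, where $c_j$ are the Catalan numbers, and $\sum_jc_jt^{2j+1}=\rho$. So the series converges uniformly and solves (2.1). Another solution $Y'$ satisfies $\|Y-Y'\|\le t(\|Y\|+\|Y'\|)\|Y-Y'\|$, which forces $Y'=Y$ if $\|Y'\|<1$. Finally,

$$zI-z^2U-V=(I-UY-zU)(zI-Y),\tag{2.2}$$

and for $\rho<1$ the first factor is nonsingular when $|z|\le1$. □

From now on $Y$ is this sum and $X=-Y$. For $\rho=1$, the matrix $X$ is the limit of the minimal solvents obtained by multiplying $A$ and $C$ by $\tau\uparrow1$, and we still call it the minimal solvent.

The M-matrix hypotheses enter through the next lemma. It is a two-matrix form of the domination principle of potential theory (see [5]).

**Lemma 2.2.** *Assume (H1)–(H3). Let $w,w'\ge0$, and let $w$ vanish outside an index set $\mathcal J$. If $(Vw)_j\le(Uw')_j$ for all $j\in\mathcal J$, then $Vw\le Uw'$.*

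**Proof.** Let $g=Uw'-Vw$, and let $\mathcal I$ be the complement of $\mathcal J$. Since $C$ is a Z-matrix, $(Cw)_{\mathcal I}\le0$. Hence $(Bg)_{\mathcal I}=(Aw'-Cw)_{\mathcal I}\ge0$, and

$$B_{\mathcal I\mathcal I}\,g_{\mathcal I}=(Bg)_{\mathcal I}-B_{\mathcal I\mathcal J}\,g_{\mathcal J}\ge0 .$$

Lemma 1.1 gives $g_{\mathcal I}\ge0$. □

The following inequality is the main step. Its proof shows that $U$ and $V$ cannot rotate the same vector in opposite directions without loss.

**Theorem 2.3.** *For an equation in $\mathcal M_\rho$, a unit vector $x\in\mathbb C^n$ and $|\omega|=1$,*

$$\mathrm{Re}\;x^*(\omega U+\bar\omega V)x\le t\left(2-\frac{|1-\omega|^2}{81}\right).\tag{2.3}$$

**Proof.** Divide $A$ and $C$ by $t$, so that $U$ and $V$ are nonnegative contractions. We may assume $\delta=|1-\omega|>0$. Put $\eta=5\delta/6$. Write $x_j=p_j\xi_j$ with $p_j\ge0$ and $|\xi_j|=1$. For $|\zeta|=1$ define a vector $h(\zeta)$ by

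$$h_i(\zeta)=\tfrac12\sum_lU_{il}\,p_l\,|\omega\xi_l-\zeta|^2 .$$

Give the pair $(i,j)$ the weight $p_iV_{ij}p_j$, and set

$$a=1-p^TUp,\qquad a'=\sum_ip_ih_i(\xi_i),$$

$$b=1-p^TVp,\qquad b'=\tfrac12\sum_{i,j}p_iV_{ij}p_j|\xi_j-\omega\xi_i|^2 .$$

These four numbers are nonnegative. Expanding the squares gives

$$2-\mathrm{Re}\;x^*(\omega U+\bar\omega V)x=a+a'+b+b'.$$

Since $U$ and $V$ are contractions,

$$\|Up-p\|^2\le2a,\qquad\|Vp-p\|^2\le2b,\qquad\|V^Tp-p\|^2\le2b.\tag{2.4}$$

Call an index $j$ *good* if

$$(Up)_j\ge p_j/2,\qquad(Vp)_j\le2p_j,\qquad h_j(\xi_j)\le\eta^2p_j/16,$$

and *bad* otherwise. The total weight of all pairs is $1-b$. We bound it by covering the pairs with three classes.

*Pairs with $j$ bad.* By (2.4), the sums of $p_j^2$ over the indices violating the first and the second condition are at most $8a$ and $2b$. For the third condition the sum is at most $16a'/\eta^2$. Moreover,

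$$p_j(V^Tp)_j\le\tfrac32p_j^2+\tfrac12\big((V^Tp)_j-p_j\big)^2 .$$

So these pairs have weight at most $12a+4b+24a'/\eta^2$.

*Pairs with $j$ good and $|\xi_j-\xi_i|\ge\eta$.* Fix $\zeta$, and let $\mathcal J$ be the set of good $j$ with $|\xi_j-\zeta|\ge\eta$. Multiply the inequality

$$|\xi_j-\zeta|^2\le2|\omega\xi_l-\zeta|^2+2|\omega\xi_l-\xi_j|^2$$

by $U_{jl}p_l$ and sum over $l$. This gives

$$(Up)_j|\xi_j-\zeta|^2\le4h_j(\zeta)+4h_j(\xi_j).$$

For $j\in\mathcal J$ it follows that

$$h_j(\zeta)\ge\eta^2p_j/16\ge\eta^2(Vp)_j/32 .$$

Let $w$ equal $p$ on $\mathcal J$ and zero elsewhere. Then $Vw\le Vp$ by (H4), so $Vw\le32\eta^{-2}h(\zeta)$ on $\mathcal J$. The vector $h(\zeta)$ is $U$ applied to a nonnegative vector. By Lemma 2.2 the last inequality therefore holds at every index. Use it at the index $i$ with $\zeta=\xi_i$, multiply by $p_i$, and sum over $i$. These pairs thus have weight at most $32a'/\eta^2$.

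*Pairs with $|\xi_j-\xi_i|<\eta$.* Here $|\xi_j-\omega\xi_i|>\delta/6$, so the weight is at most $72b'/\delta^2$.

Adding the three bounds gives

$$1\le12a+5b+56a'/\eta^2+72b'/\delta^2 .$$

Multiply by $\delta^2\le4$. Since $56\cdot36/25<81$, we obtain $\delta^2\le81(a+a'+b+b')$. □

**Theorem 2.4.** *Let the equation belong to $\mathcal M_\rho$.*

*(a) Every eigenvalue $\lambda$ of $X$ satisfies $|1+\lambda|\le10(1-|\lambda|)$.*

*(b) $\|X^j(I+X)\|\le26/j$ for all $j\ge1$.*

*(c) If $\rho<1$, $|z|\le1$ and $|1-z|\ge10(1-|z|)$, then $zI-Y$ is nonsingular and*

$$\|(zI-Y)^{-1}\|\le\frac5{(1-\rho)^2}.$$

**Proof.** By continuity we may assume $\rho<1$ throughout.

We begin with (c). Write $z=r\omega$ with $r=|z|$. The hypothesis gives $r\ge9/11$ and $r|1-\omega|\ge9(1-r)$. Let $\varphi(z)=I-zU-z^{-1}V$. For a unit vector $x$,

$$\begin{aligned}
\mathrm{Re}\;x^*\varphi(z)x&=1-t(r+r^{-1})+r\,(t-\mathrm{Re}\,\omega x^*Ux)+r^{-1}(t-\mathrm{Re}\,\bar\omega x^*Vx)\\
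&\ge1-2t-\frac{t(1-r)^2}{r}+\frac{tr|1-\omega|^2}{81}\\
&\ge1-2t\ge\frac{(1-\rho)^2}{2}.
\end{aligned}$$

In the second line we used $r^{-1}\ge r$, the nonnegativity of the last two brackets, and (2.3). Hence $\|\varphi(z)^{-1}\|\le2/(1-\rho)^2$. By (2.2),

$$(zI-Y)^{-1}=(z\varphi(z))^{-1}(I-UY-zU).$$

The last factor has norm at most 2, and $44/9<5$. This proves (c), and (a) follows.

For (b) we use a cut-off argument of Caccioppoli type. For a real square-summable sequence of vectors $(v_j)_{j\in\mathbb Z}$, Parseval's identity and (2.3) with $t=1/2$ give

$$q(v):=\sum_jv_j^T(v_j-Uv_{j+1}-Vv_{j-1})\ge\frac1{162}\sum_j\|v_{j+1}-v_j\|^2.\tag{2.5}$$

Fix $k\ge1$ and a real unit vector $x$. Put $u_j=Y^jx$ and $N_j=\|u_j\|^2$, so that $N_j$ is nonincreasing. Take $v_j=\min(j/k,1)u_j$ for $j\ge1$ and $v_j=0$ otherwise.

For $j\ge1$ we have $u_j=Vu_{j-1}+Uu_{j+1}$. Let $\alpha_j=u_j^TVu_{j-1}$. Then $\alpha_j\le N_{j-1}/2$ and $u_j^TUu_{j+1}=N_j-\alpha_j$. Therefore

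$$\begin{aligned}
k^2q(v)&=k\alpha_k+\sum_{j=1}^{k-1}j(2\alpha_j-N_j)\\
&\le kN_{k-1}+\sum_{j=1}^{k-1}j(N_{j-1}-N_j)=\sum_{j=0}^{k-1}N_j\le k.
\end{aligned}$$

Keep only the terms $k\le j\le2k-1$ on the right of (2.5). Since $\|Y\|\le1$, we get

$$k\|Y^{2k-1}(I-Y)x\|^2\le162/k .$$

So $\|Y^j(I-Y)\|\le13/k$ for $j=2k-1$ and $j=2k$, which proves (b). □

**Remark 2.1.** Part (b) says that $Y$ is a Ritt operator (see [13]) with an absolute constant. Nonnegativity of $U$ and $V$ alone gives neither (a) nor (b). Let $\Pi$ be the cyclic shift, $\Pi e_j=e_{j+1}$ with indices modulo $n$. For $A=\Pi/2$, $B=I$ and $C=\Pi^T/2$, only (H3) fails. Here $Y=\Pi^T$, whose eigenvalues are all the $n$th roots of unity.

## 3. A shifted doubling algorithm for the QME

In this section $\rho<1$. The algorithm works with a real $2n\times2n$ matrix $\Sigma$. We say that $\Sigma$ *represents* an $n\times n$ matrix $R$ if $\|\Sigma\|<1$, $\|R\|<1$ and

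$$\Sigma\begin{bmatrix}I\\YR\end{bmatrix}=\begin{bmatrix}R\\Y\end{bmatrix}.\tag{3.1}$$

Two operations preserve this structure. The first is the Möbius map $\psi_\gamma(z)=(z-\gamma)/(1-\gamma z)$, with $0\le\gamma<1$. The second is the doubling map of [8], which is Redheffer's star product [16] of $\Sigma$ with itself:

$$\mathcal D\begin{bmatrix}E&P\\Q&F\end{bmatrix}=\begin{bmatrix}E(I-PQ)^{-1}E&P+E(I-PQ)^{-1}PF\\Q+F(I-QP)^{-1}QE&F(I-QP)^{-1}F\end{bmatrix}.$$

**Lemma 3.1.** *If $\Sigma$ represents $R$, then $\psi_\gamma(\Sigma)$ represents $\psi_\gamma(R)$, and $\mathcal D(\Sigma)$ is defined and represents $R^2$.*

**Proof.** The identity

$$\|(I-\gamma\Sigma)v\|^2-\|(\Sigma-\gamma I)v\|^2=(1-\gamma^2)(\|v\|^2-\|\Sigma v\|^2)$$

gives $\|\psi_\gamma(\Sigma)\|<1$. In the same way $R'=\psi_\gamma(R)$ has norm less than one. By (3.1),

$$(I-\gamma\Sigma)\begin{bmatrix}I\\YR\end{bmatrix}=\begin{bmatrix}I\\YR'\end{bmatrix}(I-\gamma R),\qquad(\Sigma-\gamma I)\begin{bmatrix}I\\YR\end{bmatrix}=\begin{bmatrix}R'\\Y\end{bmatrix}(I-\gamma R).$$

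This proves the first claim.

The off-diagonal blocks $P,Q$ of $\Sigma$ have norm less than one. So for given vectors $f_0,g_2$, the system

$$\Sigma\begin{bmatrix}f_0\\g_1\end{bmatrix}=\begin{bmatrix}f_1\\g_0\end{bmatrix},\qquad\Sigma\begin{bmatrix}f_1\\g_2\end{bmatrix}=\begin{bmatrix}f_2\\g_1\end{bmatrix}$$

has a unique solution. Eliminating $f_1,g_1$ shows that $\mathcal D(\Sigma)$ maps $(f_0,g_2)$ to $(f_2,g_0)$. Add the squared norms of the two equations and cancel the terms in $f_1,g_1$. This gives $\|\mathcal D(\Sigma)\|\le\|\Sigma\|$. Finally, by (3.1) the vectors $f_j=R^jx$ and $g_j=YR^jx$ solve the system for every $x$. This is (3.1) for $\mathcal D(\Sigma)$ and $R^2$. □

We choose the shifts by Landen's transformation, as in Wachspress's ADI parameters [17] and the optimally scaled Newton iteration (see [7]).

**Algorithm 3.1** Shifted doubling (SHD).

*Step 1.* Set

$$\Sigma_0=\begin{bmatrix}V&U\\V&U\end{bmatrix},\qquad\beta_0=\frac{1+\rho}2,\qquad\nu=\left\lceil\log_2\ln\frac4{1-\rho}\right\rceil .$$

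*Step 2.* For $0\le k<\nu$ set

$$\gamma_k=\frac{\beta_k}{1+\sqrt{1-\beta_k^2}},\qquad\beta_{k+1}=\gamma_k^2 .$$

For $k\ge\nu$ set $\gamma_k=0$.

*Step 3.* For $k=0,1,\dots$ compute $\Sigma_{k+1}=\mathcal D(\psi_{\gamma_k}(\Sigma_k))$. The $k$th approximation is $X_k=-Q_k$, where $Q_k$ is the lower left block of $\Sigma_k$.

Each step takes a fixed number of products and inversions of order $n$. In particular, $I-\gamma_k\Sigma_k$ can be inverted by block elimination, since its leading block is nonsingular.

Define $r_0(z)=z$ and $r_{k+1}(z)=\psi_{\gamma_k}(r_k(z))^2$. Each $r_k$ is a finite Blaschke product.

**Theorem 3.2.** *If (1.2) holds with $\rho<1$, then SHD does not break down, and $\|X_k-X\|\le\|r_k(Y)\|$.*

**Proof.** We have $\|\Sigma_0\|\le2t<1$, and $\Sigma_0$ represents $Y$ by (2.1). By Lemma 3.1, $\Sigma_k$ represents $r_k(Y)$. The second block row of (3.1) gives $Y-Q_k=F_kYr_k(Y)$, where $F_k$ is the lower right block of $\Sigma_k$. Both $F_k$ and $Y$ are contractions. □

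## 4. Convergence of the SHD algorithm

We now use Theorem 2.4 to bound $\|r_k(Y)\|$.

**Theorem 4.1.** *For every equation in $\mathcal M_\rho$ with $\rho<1$, and every $j\ge0$,*

$$\|X_{\nu+j}-X\|\le\frac5{(1-\rho)^2}\exp\left(-\frac{2^j}{140}\right).$$

**Proof.** Let

$$\Omega=\{z:\ |1-z|<10(1-|z|),\ |z|<\beta_0\}.$$

This open set is convex and lies in the unit disk, so its boundary has length at most $2\pi$. It contains the eigenvalues of $Y$, by Theorem 2.4(c) and $\|Y\|\le\rho$.

On the boundary, $\|(zI-Y)^{-1}\|\le5/(1-\rho)^2$. This follows from Theorem 2.4(c) where $|1-z|=10(1-|z|)$, and from the Neumann series where $|z|=\beta_0$. Cauchy's formula gives

$$\|r_k(Y)\|\le\frac5{(1-\rho)^2}\max_{\overline\Omega}|r_k|.\tag{4.1}$$

We first estimate $r_\nu$ on the segment $[0,\beta_0]$. For $k<\nu$ we have $\operatorname{artanh}\gamma_k=\frac12\operatorname{artanh}\beta_k$. So $\psi_{\gamma_k}$ maps $[0,\beta_k]$ onto $[-\gamma_k,\gamma_k]$, and $r_\nu$ maps $[0,\beta_0]$ onto $[0,\beta_\nu]$. Since $\beta_{k+1}\le\gamma_k$,

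$$\operatorname{artanh}\beta_\nu\le2^{-\nu}\operatorname{artanh}\beta_0\le2^{-\nu-1}\ln\frac4{1-\rho}\le\frac12 .$$

To pass from the segment to $\overline\Omega$, we use the hyperbolic distance

$$d(z,w)=\operatorname{artanh}\frac{|z-w|}{|1-\bar wz|}.$$

Let $z=r\omega\in\overline\Omega$ with $r=|z|$. From $|1-z|^2=(1-r)^2+r|1-\omega|^2$ we get

$$|z-r|\le\sqrt r\,|1-z|\le10\sqrt r\,(1-r)\le5(1-r^2).$$

Hence $\sinh d(z,r)=|z-r|/(1-r^2)\le5$. By the Schwarz–Pick lemma, $r_\nu$ does not increase $d$. So

$$d(0,r_\nu(z))\le D:=\tfrac12+\operatorname{arsinh}5 .$$

Since $e^{2D}=e(5+\sqrt{26})^2<280$,

$$\ln|r_\nu(z)|\le\ln\tanh D\le-2e^{-2D}\le-\frac1{140}.$$

Finally $r_{\nu+j}=r_\nu^{2^j}$, and the claim follows from (4.1) and Theorem 3.2. □

A small change of the equation removes the dependence on $\rho$.

**Corollary 4.2.** *Let the equation belong to $\mathcal M_1$, and let $0<\varepsilon\le1/8$. Put $\rho'=1-\varepsilon/2$, and multiply $A$ and $C$ by $\tau=2\rho'/(1+\rho'^2)$. Then SHD with parameter $\rho'$ gives a matrix within $\varepsilon$ of the original $X$ after at most*

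$$2\log_2\ln(1/\varepsilon)+13$$

*steps.*

**Proof.** The new equation belongs to $\mathcal M_{\rho'}$. In Lemma 2.1 the term $Y_j$ is multiplied by $\tau^{2j+1}$. So the minimal solvent moves by at most

$$\sum_j(1-\tau^{2j+1})\,c_j\,2^{-2j-1}=1-\rho'=\varepsilon/2 .$$

By Theorem 4.1, the remaining error is at most $\varepsilon/2$ after

$$\lceil\log_2\ln(8/\varepsilon)\rceil+\lceil\log_2(140\ln(40/\varepsilon^3))\rceil$$

steps. Now use $\ln(8/\varepsilon)\le2\ln(1/\varepsilon)$ and $\ln(40/\varepsilon^3)\le5\ln(1/\varepsilon)$. □

**Remark 4.1.** Inequality (2.3) is symmetric in $U$ and $V$, and the later arguments use the sign conditions only through it. Also, $\mathcal D$ commutes with interchanging the two blocks. So the same bounds hold for the series solution of $Z=U+VZ^2$ and its approximation by the upper right block of $\Sigma_k$. For $\rho<1$ the dominant solvent is $-Z^{-1}$.

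## 5. Optimality and the need for each sign condition

We first determine the worst-case error of MSD. In our notation, that algorithm starts from $E_0=G_0=I$, $S_0=0$, $T_0=U$. With $K_k=G_k-VS_k$, it computes

$$\begin{aligned}
E_{k+1}&=-E_kK_k^{-1}VE_k,&G_{k+1}&=G_k-T_kK_k^{-1}VE_k,\\
S_{k+1}&=S_k+E_kK_k^{-1}T_k,&T_{k+1}&=-T_kK_k^{-1}T_k .
\end{aligned}$$

Its approximation to $X$ is $U^{-1}(G_k-I)$. Put

$$\varepsilon_k=\frac{(1-\rho^2)\rho^{2^{k+1}-1}}{1-\rho^{2^{k+1}}}\quad(\rho<1),\qquad\varepsilon_k=2^{-k}\quad(\rho=1).$$

In both cases $\varepsilon_{k+1}\le\varepsilon_k/2$. The next lemma is a scalar comparison of the kind used for cyclic reduction in [10].

**Lemma 5.1.** *Under (1.2), with no sign condition, MSD does not break down and $\|U^{-1}(G_k-I)-X\|\le\varepsilon_k$. Equality holds for the scalar equation with $U=V=t$.*

**Proof.** Consider the scalar equation, and let $\theta=\sqrt{1-4t^2}$. Induction gives

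$$T_k=tE_k,\qquad K_k=2G_k-1,\qquad K_k^2-4T_k^2=\theta^2,\qquad K_{k+1}=\tfrac12(K_k+\theta^2/K_k).$$

So $K_k$ is positive and decreases to $\theta$, and $T_k\to0$. The closed form of Heron's iteration shows that the error is $(K_k-\theta)/(2t)=\varepsilon_k$.

No cancellation occurs in the scalar recurrences for $S_k$ and $1-G_k$. By induction and the Neumann series, the norms of $E_k$, $T_k$, $U^{-1}T_k$, $S_k$, $I-G_k$ and $K_k^{-1}$ are therefore at most the moduli of their scalar counterparts. Hence

$$\|U^{-1}(G_{k+1}-G_k)\|\le\varepsilon_k-\varepsilon_{k+1},$$

so $G_k$ has a limit $G_\infty$. Also $T_k\to0$.

The algebraic identity $-V-G_kX=T_kX^{2^k+1}$ of [18, (4.3)] now gives $G_\infty X=-V=(I+UX)X$. Since $V$ is nonsingular, so is $X$, and $G_\infty=I+UX$. □

To compare with other methods, we need a model of computation. Let $\mathcal L_0$ be the real span of $I,A,B,C$. A *program of length $s$* forms spaces

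$$\mathcal L_i=\mathcal L_{i-1}+\mathbb RM_i,\qquad1\le i\le s .$$

Each $M_i$ is $LL'$, $L^{-1}$ or $L^T$ with $L,L'\in\mathcal L_{i-1}$, or is an arbitrary matrix of rank one. The output is any element of $\mathcal L_s$.

All these choices may depend on the equation in any way. Thus linear combinations and scaling parameters are free, and rank-one shifts by exact eigenvectors are allowed. Running MSD or SHD for $k$ steps is a program of length $O(k+1)$.

We use Newman's theorem [15]: for $N\ge5$, no real rational function with numerator and denominator of degree at most $N$ approximates $|x|$ on $[-1,1]$ with error below $\frac12e^{-9\sqrt N}$.

**Theorem 5.2.** *Let $s\ge2$ and $\varepsilon<\frac12\exp(-9\cdot2^{(s+1)/2})$. There is an equation in $\mathcal M_1$, with diagonal coefficients, on which no program of length $s$ has error at most $\varepsilon$.*

**Proof.** Let $D=\mathrm{diag}(u_1,\dots,u_n)$ with $u_l=l/(n+1)$. Take $A=I/2$, $B=I$ and $C=(I-D)/2$, so that $X=D^{1/2}-I$. Suppose that for every $n$ some program of length $s$ has error at most $\varepsilon$.

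Write $L\approx L'$ if the rank of $L-L'$ is bounded in terms of $s$ alone. Evaluate rational functions on the diagonal of $D$, with value zero where the denominator vanishes.

We claim that for large $n$ there are polynomials $q_i\ne0$ of degree at most $2^i$ with the following property: every $L\in\mathcal L_i$ satisfies $L\approx(p/q_i)(D)$ for some $p$ of degree at most $2^i$. Take $q_0=1$. After a product take $q_{i+1}=q_i^2$. After a transposition or a rank-one matrix keep $q_i$. If $L\approx(p/q_i)(D)$ is inverted, then $p\ne0$ because $n$ is large. In that case $L^{-1}\approx(q_i/p)(D)$, and we take $q_{i+1}=pq_i$. This proves the claim.

Apply the claim to the output, with $q=q_s$. The diagonal matrix $(p/q)(D)-X$ has only boundedly many singular values above $\varepsilon$. Hence

$$|p(u)-(\sqrt u-1)q(u)|\le\varepsilon|q(u)|$$

at all but boundedly many nodes $u_l$.

Normalize the joint coefficient vector of $(p,q)$ and let $n\to\infty$ along a convergent subsequence. The limit pair is nonzero and satisfies the inequality on $[0,1]$, so its $q$ is nonzero. After cancelling common factors, $1+p(x^2)/q(x^2)$ approximates $|x|$ within $\varepsilon$ on $[-1,1]$. Its degree is at most $2^{s+1}$, which contradicts Newman's theorem. □

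The next proof uses displacement rank [11]. For a related use of low-rank structure in cyclic reduction, see [2].

**Theorem 5.3.** *Let $0<\rho\le1$ and $s\ge1$, and omit any one of (H1)–(H4). There is an equation of order at most $2^{s+5}$, satisfying (1.2) and the other three conditions, on which every program of length $s$ has error greater than $\varepsilon_{s+4}$.*

**Proof.** Let $m=2^{s+3}$ and $n=2m$. Let $J$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. For $0<\alpha<t$ put

$$t'=t-\alpha,\qquad U_\alpha=\alpha I+t'J^T,\qquad V_\alpha=\alpha I+t'J .$$

With $\Pi$ as in Remark 2.1, consider the following equations.

| Omitted | $A$ | $B$ | $C$ |
|---|---|---|---|
| (H1) | $BU_\alpha$ | $\alpha I-t'J$ | $BV_\alpha=\alpha^2I-t'^2J^2$ |
| (H2) | $\Pi U_\alpha$ | $\Pi$ | $tI$ |
| (H3) | $U_\alpha$ | $I$ | $V_\alpha$ |

Each has nonsingular coefficients and satisfies (1.2) and the other three conditions. We treat (H4) at the end.

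Let $W=\Pi^m$ and $\nabla M=WMW^T-M$. In each equation, $A,B,C$ differ from circulant matrices only in a common set of at most three rows. Let $\mathcal W_i$ be the sum of the column spaces of all $\nabla L$ with $L\in\mathcal L_i$. Then $\dim\mathcal W_0\le6$.

We have

$$\nabla(LL')=(\nabla L)WL'W^T+L\nabla L',$$

whose columns lie in $\mathcal W_i+L\mathcal W_i$. The matrices $\nabla(L^{-1})$ and $\nabla(L^T)$ have the same rank as $\nabla L$. A rank-one matrix $M$ has $\operatorname{rank}\nabla M\le2$. So $\dim\mathcal W_i\le6\cdot2^i$ by induction.

Put $d=2^{s+2}-1$, so that $2d>6\cdot2^s$. Every output $M$ then has $\operatorname{rank}\nabla M<2d$. With $\sigma_j$ the $j$th largest singular value,

$$2\|M-X\|\ge\|\nabla M-\nabla X\|\ge\sigma_{2d}(\nabla Y).\tag{5.1}$$

We evaluate the right side in the limit $\alpha\to0$. Then $U=tJ^T$, and $V$ is $tJ$ or $t\Pi^T$. Let $y_0=0$ and $y_j=t/(1-ty_{j-1})$. Explicitly,

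$$y_j=\rho\,\frac{1-\rho^{2j}}{1-\rho^{2j+2}}\quad(\rho<1),\qquad y_j=\frac j{j+1}\quad(\rho=1).$$

So $y_j$ increases strictly to $\rho$, and $\rho-y_{2^k-1}=\varepsilon_k$.

Substitution shows that (2.1) is solved by the weighted shift $e_{j+1}\mapsto w_je_j$, with indices modulo $n$. Here $w_j=y_j$ for $1\le j<n$, while $w_n=0$ if $V=tJ$ and $w_n=y_n$ otherwise. This matrix has norm less than one, so it is $Y$ by Lemma 2.1.

The singular values of $\nabla Y$ are the numbers $|w_{j+m}-w_j|$. For $1\le j\le d$, the value $y_{j+m}-y_j$ occurs twice. Hence

$$\sigma_{2d}(\nabla Y)\ge y_m-y_d>\varepsilon_{s+2}-\varepsilon_{s+3}\ge2\varepsilon_{s+4}.$$

By continuity the strict inequality persists for small $\alpha>0$, and (5.1) proves these three cases.

For (H4) take order $2n$, with

$$A=\begin{bmatrix}U_\alpha&0\\0&U_\alpha\end{bmatrix},\qquad B=I,\qquad C=\begin{bmatrix}\alpha I&-t'J\\-t'J&\alpha I\end{bmatrix}.$$

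Conditions (H1)–(H3) hold. The orthogonal subspaces $\{(x,-x)\}$ and $\{(x,x)\}$ are invariant, and $C$ acts on them as $\alpha I+t'J$ and $\alpha I-t'J$. So (1.2) holds, and the first summand is the equation used for (H3). Repeat the argument with $W$ equal to $\Pi^m$ on the first subspace and to the identity on the second. □

**Corollary 5.4.** *Consider the program length needed for error $\varepsilon$, in the worst case over all orders, under (1.2) with $\rho=1$. As $\varepsilon\to0$, it is $\Theta(\log\log(1/\varepsilon))$ under (H1)–(H4). It is $\Theta(\log(1/\varepsilon))$ if any of these conditions is omitted.*

**Proof.** The first statement follows from Corollary 4.2 and Theorem 5.2. The second follows from Lemma 5.1 and Theorem 5.3. □

## 6. Examples

The figures below come from the formulas above, not from floating-point runs.

**Example 6.1.** Take the mass-spring chain of Section 1 with equal masses. After scaling, $V=tI$, and $U$ is symmetric positive definite with norm $t$. So MSD has error exactly $\varepsilon_k$. Since $Y$ is symmetric with spectrum in $(0,\rho]$, Theorem 3.2 bounds the error of SHD by $\beta_\nu^{2^j}$ after $\nu+j$ steps.

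Let $1-\rho=10^{-6}$. Then $\nu=4$, and $\beta_1,\dots,\beta_4$ are approximately $0.998$, $0.881$, $0.358$ and $0.0343$. For error $2\cdot10^{-12}$, SHD needs at most 7 steps and MSD needs 23.

**Example 6.2.** The equation with $A=\Pi/2$, $B=I$ and $C=I/2$ belongs to $\mathcal M_1$. The eigenvalues of $Y$ are

$$z=\frac1{1+\sqrt{1-\omega}},\qquad\omega^n=1 .$$

As $n$ grows, arbitrarily many of them approach 1, at angles tending to $\pm\pi/4$. Along them $|1-z|/(1-|z|)\to\sqrt2$. So the constant 10 in Theorem 2.4(a) cannot be replaced by a number below $\sqrt2$.

## 7. Concluding remarks

Under Eisenfeld's condition, the sign conditions of [18] are not needed for the convergence of MSD. Together, however, they confine the spectrum of the minimal solvent to a fixed sector. Shifted doubling uses this to reduce the worst-case number of steps from logarithmic to doubly logarithmic.

The results have some limits. The upper bounds are for exact arithmetic and the spectral norm. The shifts do not preserve signs, and we have not analysed rounding errors. The lower bounds concern matrix operations on equations whose order grows with the accuracy, and do not apply to algorithms that work on individual entries. The constants are crude, and the best constant in Theorem 2.4(a), which lies between $\sqrt2$ and 10, remains open.
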